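# Spectral Inference of Tree Distributions without Singular Values or Short Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation in ℓ₁ of a rational distribution on trees from independent samples. Existing spectral guarantees need given features, such as short contexts, whose observation matrix is well conditioned. We replace this by a condition on the distribution alone: cutting each subtree with probability κ must preserve a fraction σ of the ℓ₁ norm of every combination of rows, and of columns, of a size-discounted observation matrix. Under this condition, a distribution of rank d over an alphabet F, whose trees have size at most L with probability 1−ε, is learned within 2ε in time exp(poly(1/κ, log(dL|F|/σε))). Weights may be negative and singular values arbitrarily small. The algorithm builds its own nonlinear features by iterated PCA, and it succeeds on distributions for which all features reading few leaves fail. For statistical query algorithms, a quasi-polynomial cost and an exponential dependence on 1/κ are unavoidable.

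## 1 Introduction

Rational tree distributions are those computed by weighted tree automata with real weights. They include probabilistic tree automata and latent-variable grammars. Bailly, Habrard and Denis [1] proposed to learn them by a principal component analysis (PCA) of the observation matrix $(p(c[t]))_{c,t}$. They proved pointwise convergence, assuming that contexts of bounded length span the residual space, with constants that depend on the singular values of this matrix. They asked for ℓ₁ convergence and for a nonlinear version of the method.

Bounds in ℓ₁ are known for hidden Markov models and phylogenies [2,3], and for latent-variable grammars [4]. In these results the learner is given features of the two sides of a cut, and the cost is polynomial in the inverse of a smallest singular value. Some assumption is needed, since small automata encode noisy parities [5]. Published results that avoid conditioning assumptions use conditional queries [6,7], or bound only an average prediction error [8].

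This leaves open where the features come from. On trees, the state of a node can be easy to read from its whole subtree and yet be independent of every small set of leaves [9,10]. Short contexts and low-degree polynomials are then useless. Recursive algorithms overcome this for particular hierarchical models [11,12].

We show that the features need not be supplied, and that small singular values are harmless. It is enough that the residuals remain distinguishable after a light random pruning. The resulting algorithm estimates the unpruned distribution itself (Theorem 2). It runs in quasi-polynomial time when 1/κ and log(1/σ) are polylogarithmic. Our condition follows from a singular value bound for local features, and it also holds in cases where no such features exist. When good local features are known, the earlier algorithms are faster.

Several ideas come from other work. The condition is modelled on ℓ₁ observability [13], with a random pruned tree in place of a window of symbols. Learning through noise stability goes back to [14], and eigenfunctions of two random views are used in [15]. Multiplying subspaces and trimming them along a tree is the scheme of [16]. Our reweighting step is a form of outlier removal [17]. We also use barycentric spanners [18] and depth reduction [19].

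Section 2 gives the definitions. Section 3 describes the algorithm and Section 4 analyses it. Section 5 contains examples and a lower bound.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. For a signed measure $m$, put $m(\varphi)=\sum_x m(x)\varphi(x)$. Time is counted in real arithmetic operations, with exact eigendecompositions at polynomial cost.

### 2.1 Trees and Contexts

As in [1], the alphabet $F$ consists of constants and one binary symbol $f$. A context is a tree with one hole $\square$. The size $|t|$ or $|c|$ counts the nodes other than the hole.

We read a context from its hole outwards, as a tree $c^\circ$ with three new symbols:

$$\square^\circ=\mathrm{root},\qquad c[f(\square,t)]^\circ=f_1(c^\circ,t),\qquad c[f(t,\square)]^\circ=f_2(c^\circ,t).$$

**Definition 1.** Let $0<\kappa\le 1/2$. To *prune* a tree, mark each node independently with probability κ, and replace each maximal subtree with a marked root by a leaf ⊥. To prune a context $c$, prune $c^\circ$. The induced linear map on signed measures is denoted by $N$.

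### 2.2 Rational Distributions and Robustness

A distribution $p$ is rational of rank $d$ if the matrix $(p(c[t]))$ has rank $d$. Fix $L$ with $p(|t|>L)\le\varepsilon\le 1/2$. The *discounted observation matrix* is

$$X(c,t)=\frac{p(c[t])\,e^{-|c[t]|/L}}{\Omega},\qquad \Omega=\sum_t|t|\,p(t)\,e^{-|t|/L}\in\Big[\frac1{2e},L\Big].$$

It has rank $d$ and is a probability distribution on pairs. To sample it, draw $T$ from $p$, keep it with probability $|T|e^{-|T|/L}/L$, and cut it at a uniform node. Under $X$, both $t$ and $c^\circ$ have expected size at most $4L^2$.

For bounded functions ψ on contexts and φ on trees, $\psi X$ is a signed measure on trees, $X\varphi$ is a signed measure on contexts, and $\psi X\varphi$ is a number.

**Definition 2.** The distribution $p$ is *$(\kappa,\sigma)$-robust at scale $L$* if
$$\|Nm\|_1\ge\sigma\|m\|_1$$
for every $m$ of the form $\psi X$ or $X\varphi$.

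The map $N$ is injective and both spaces are finite dimensional, so every rational distribution is robust for some $\sigma>0$. The condition is relative: a direction may have arbitrarily small weight in $X$ without affecting σ.

### 2.3 Two Elementary Lemmas

**Lemma 1.**

1. A finite family of probability vectors spanning at most $D$ dimensions is bounded entrywise by $D\nu$, for some probability vector ν.
2. If a distribution $P$ on pairs has rank at most $D$ and marginals $P_1,P_2$, then $P(P>CP_1P_2)\le D/C$.
3. A finite matrix $E$ of rank at most $D$ satisfies $\sum_{i,j}|E_{ij}|\le D\max|s^\top Es'|$, where $s,s'$ range over vectors with entries in $[-1,1]$.

*Proof.* (1) Choose in the family a basis of maximal volume. By Cramer's rule, every member has coordinates in $[-1,1]$, so it is bounded by the sum of the basis vectors.

(2) The singular values of $P/\sqrt{P_1P_2}$ are at most 1. Hence $\mathbf E_P[P/(P_1P_2)]\le D$, and Markov's inequality applies.

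(3) Take an Auerbach basis $e_j$ of the column space for the ℓ₁ norm. Extend its dual functionals to vectors $s_j$ with entries in $[-1,1]$. Then $E=\sum_j e_j\,s_j^\top E$. □

**Lemma 2.** Every tree or context of size at most $L$ can be built from the constants and $\square$ in at most $6\lceil\log_2L\rceil$ parallel stages, using the operations $c[t]$, $c_1[c_2]$, $f(\square,t)$ and $f(t,\square)$.

*Proof.* Split a tree of size $n>1$ at the deepest node whose subtree has size greater than $n/2$. This gives $c[f(t_1,t_2)]$ with all three parts of size at most $n/2$, and costs three stages.

Write a nontrivial context of size $n$ as $c_1[f(c_2,t)]$ or $c_1[f(t,c_2)]$, with $c_1$ maximal subject to $|c_1|<n/2$. Then $|c_2|\le n/2$. This costs three stages once $c_1$, $c_2$ and $t$ are built. So six stages halve the size. □

We fix these constructions. The *stage* of a tree or context is the depth of its construction.

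## 3 Principle of the Algorithm

The algorithm first builds a large space of features of pruned trees, and another for pruned contexts. It then extracts a few bounded tests from them. Finally it assembles an estimate of $p$ from the moments of these tests. Every expectation is estimated on fresh samples.

### 3.1 Estimating the Feature Space

Let μ be one of the two marginals of $X$, and let $\eta\in(0,1)$ be an accuracy. Put $h=\lceil\kappa^{-1}\ln(4L^2/\eta)\rceil$.

Record the top $h$ levels of a tree drawn from μ as a labelling $x$ of the complete binary tree with $n=2^h-1$ positions, using a blank where there is no node. Let Σ be the label set and $P$ the law of $x$. For a position $v$, let $x_v$ be the labels at or below $v$, with law $P_v$.

The matrix of $P$ indexed by $x_v$ and by the remaining labels has rank at most $D=d+1$. Indeed, when $v$ is a node, fixing the rest gives a combination of rows of $X$, or of columns if $v$ is on the leftmost branch of $c^\circ$. Otherwise $x_v$ is blank. We say that $P$ has *cut ranks* at most $D$.

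Let $Y_v$ be the pruning of $x_v$. It is either ⊥ or a triple $(a,Y_l,Y_r)$, where $a\in\Sigma$ and $l,r$ are the children of $v$. With $K_0$ a large absolute constant, set

$$k=\lceil 3/\kappa\rceil,\qquad R(\delta)=(4|\Sigma|D^k)^{2+2k\log_2(1/\delta)},$$

$$K=\frac{K_0nD|\Sigma|}{\kappa^2\eta},\qquad C=\frac{nDK^2}{\eta^2},\qquad C_1=\sqrt{C|\Sigma|},$$

$$\delta=\frac{\eta}{K(15KC_1)^h},\qquad R=R(\delta/K),\qquad B=\frac{|\Sigma|R}{\delta}.$$

We compute, from the bottom up, a probability distribution $Q_v$ and a vector-valued function $u_v$ on the values of $Y_v$. Below the last level the space is a single point and $u=1$. There are three steps at each position.

**Product.** Let $Q^0$ give mass 1/2 to ⊥ and mass $Q_l(y_l)Q_r(y_r)/(2|\Sigma|)$ to $(a,y_l,y_r)$. Define

$$w(\bot)=(\sqrt2,\,0),\qquad w(a,y_l,y_r)=\big(0,\ \sqrt{2|\Sigma|}\;e_a\otimes u_l(y_l)\otimes u_r(y_r)\big),$$

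and let $b$ be the dimension of $w$.

**Reweighting.** For a positive definite matrix $M$, put

$$g=\sqrt{1+w^\top Mw},\quad z=w/g,\quad Z=\mathbf E_{Q^0}\,g,$$
$$G_M=\mathbf E_{Q^0}[ww^\top/g],\qquad V_M=\mathbf E[z(Y_v)z(Y_v)^\top].$$

Start from $M=I/b$. Estimate $\Delta=2V_M/K^2-G_M-2\delta^2I$ within $\delta^2/2$ in operator norm. If the estimate has a unit eigenvector $a$ with eigenvalue above $3\delta^2/2$, add $(\delta/b)^2aa^\top$ to $M$ and repeat. Otherwise stop, and set $Q_v=gQ^0/Z$.

**PCA.** Let $G=\mathbf E_{Q_v}[zz^\top]$. Estimate a matrix $\hat G$ with $G+2\delta^2I\preceq\hat G\preceq G+3\delta^2I$, and put $\tilde z=\hat G^{-1/2}z$. Estimate within $\delta^2$ the matrix

$$V'=\mathbf E[\tilde z(Y_v)\tilde z(Y_v')^\top],$$

where $Y_v,Y'_v$ are independent prunings of the same labelling. Let $U$ hold the orthonormal eigenvectors of the estimate with eigenvalue above $2\delta^2$. Set $u_v=U^\top\tilde z$.

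The *features at accuracy η* are the function $u$ obtained at the root. We write $\bar u$ for its mean over the prunings of a given tree or context.

### 3.2 Selecting Bounded Tests

Fix $\xi>0$. Compute context features $u$ at accuracy $\xi/10$, with parameters $R,B$ as above. For a bounded function φ on trees, let

$$\mathbf v(\varphi)=\sum_{c,t}X(c,t)\,\bar u(c)\,\varphi(t).$$

Next compute tree features $u'$ at the finer accuracy $\eta'=\xi/(40B\sqrt R)$. Put $q=\lceil K_1d\ln(2dB/\xi)\rceil$, with $K_1$ a large constant. For $i=1,\dots,q$:

1. Estimate $\Xi=\xi^2I+\sum_{j<i}\mathbf v(\alpha_j)\mathbf v(\alpha_j)^\top$ by a matrix $\hat\Xi$ with $\Xi/2\preceq\hat\Xi\preceq2\Xi$.
2. Draw a standard Gaussian vector γ, and put $a=\hat\Xi^{-1/2}\gamma$ and $m_a=(a\cdot\bar u)X$.
3. Estimate $m_a(\bar u')$ by a vector θ, within $\eta'B|a|$.
4. Let $\alpha_i(t)$ be the mean of $\operatorname{sign}(\theta\cdot u')$ over the prunings of $t$.

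This gives tests α on trees with values in $[-1,1]^q$. Exchanging the roles of trees and contexts gives tests β on contexts. Independent prunings provide unbiased estimates of their values.

### 3.3 Building the Series

Define the *signatures* of a tree and of a context by

$$\langle t\rangle=\sum_{c_0}X(c_0,t)\,\beta(c_0),\qquad \langle c\rangle=\sum_{c_0,t}X(c_0[c],t)\,\beta(c_0)\alpha(t)^\top .$$

Also put

$$H=\langle\square\rangle,\qquad \tau=\sum_tX(\square,t)\alpha(t),\qquad \Gamma=\sum_{c,t,t'}X(c,f(t,t'))\,\beta(c)\otimes\alpha(t)\otimes\alpha(t').$$

The arrays $H$, τ, Γ and the signatures of the constants are expectations of bounded functions under $X$. Set

$$A=\frac{15\sqrt d}{\sigma},\qquad J=100(q+d)A^2(3q^2L)^2,\qquad j^*=6\lceil\log_2L\rceil,\qquad \vartheta_j=\frac{\varepsilon}{6L}\,J^{\,j-j^*-1}.$$

Given an estimate $\hat H$, let $W_j$ be its pseudo-inverse after discarding the singular values that are at most $\vartheta_j$. The threshold grows with the stage. This is what removes the dependence on singular values.

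> **Algorithm 1.**
>
> **Data:** samples from $p$, and $d,L,\kappa,\sigma,\varepsilon$. **Result:** a tree series $r$.
>
> 1. Compute α and β, with ξ small enough that $3Aq\xi/\sigma\le\vartheta_0$.
> 2. Estimate $H$, τ, Γ and the signatures of the constants, with total entrywise error at most $\vartheta_0$. Estimate Ω by $\hat\Omega\le L$, within $\varepsilon/6$.
> 3. To evaluate a tree of size at most $L$, follow Lemma 2. At stage $j+1$, use
> $$\widehat{\langle c[t]\rangle}=\widehat{\langle c\rangle}W_j\widehat{\langle t\rangle},\qquad \widehat{\langle c_1[c_2]\rangle}=\widehat{\langle c_1\rangle}W_j\widehat{\langle c_2\rangle}.$$
> For $f(\square,t)$ or $f(t,\square)$, contract the third or second index of $\hat\Gamma$, respectively, with $W_j\widehat{\langle t\rangle}$.
> 4. Set $r(t)=\hat\Omega\, e^{|t|/L}\,\hat\tau^\top W_{j^*}\widehat{\langle t\rangle}$ if $|t|\le L$, and $r(t)=0$ otherwise.

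## 4 Consistency

We assume that all estimates have the accuracy stated in Section 3. The cost of ensuring this is counted in Theorem 2.

### 4.1 Singular Values of Pruning

Only few functions survive pruning, however large the tree is.

**Theorem 1.** Let $P$ be a distribution on labellings with cut ranks at most $D$, and let $Y$ be the pruning of $x\sim P$. For $0<\delta\le1$, the operator $\phi\mapsto\mathbf E[\phi(Y)\mid x]$, from $L^2(Y)$ to $L^2(P)$, has at most $R(\delta)$ singular values greater than or equal to δ.

*Proof.* Let $S$ be the set of surviving positions, so that $Y$ is equivalent to $(S,x_S)$. Let $\Pi_S$ be the conditional expectation given $x_S$. The squared singular values are the eigenvalues of $\mathcal A=\mathbf E_S\Pi_S$. For independent sets $S_1,\dots,S_k$,

$$\mathcal A^k=\mathbf E\,\mathcal K,\qquad \mathcal K=\Pi_{S_1}\cdots\Pi_{S_k}.$$

Let $T=\bigcap_iS_i$ and $s=1+\lceil2k\log_2(1/\delta)\rceil$. At most $4^s$ rooted subtrees have $s$ positions, so

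$$\Pr(|T|\ge s)\le4^s(1-\kappa)^{ks}\le2^{-s}.$$

Fix sets with $|T|<s$. The complement of $T$ consists of at most $s$ complete subtrees, which we call blocks. Each block is disjoint from some $S_i$.

As a Markov kernel, $\Pi_{S_i}$ keeps $x_{S_i}$ and resamples the rest. Do this one block at a time. Once the kept labels inside a block are fixed, the possible conditional laws of that block span at most $D$ dimensions, whatever is known outside it. By Lemma 1(1),

$$\Pi_{S_i}(x,x')\le D^s\,\mathbf 1[x'_T=x_T]\prod_{\text{blocks }v}\mathcal K_{i,v}(x_v,x'_v),$$

where $\mathcal K_{i,v}$ is a Markov kernel that depends on $x_v$ only through the labels kept by $S_i$.

For each block, one of the kernels $\mathcal K_{1,v},\dots,\mathcal K_{k,v}$ has identical rows, and so their product does too. Multiplying the $k$ inequalities gives

$$\mathcal K(x,x')\le(|\Sigma|D^k)^s\,\nu(x')$$

for a probability distribution ν. The adjoint $\mathcal K^*=\Pi_{S_k}\cdots\Pi_{S_1}$ is also a Markov kernel. Therefore the Hilbert–Schmidt norm satisfies

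$$\|\mathcal K\|_{HS}^2=\sum_{x,x'}\mathcal K(x,x')\,\mathcal K^*(x',x)\le(|\Sigma|D^k)^s.$$

Every $\mathcal K$ is a contraction. Thus $\mathcal A^k$ is the sum of an operator with squared Hilbert–Schmidt norm at most $(|\Sigma|D^k)^s$ and an operator of norm at most $2^{-s}$. By Weyl's inequality, at most $(4|\Sigma|D^k)^s$ of its eigenvalues reach $2^{1-s}$. Since $2^{1-s}\le\delta^{2k}$, the result follows. □

### 4.2 Completeness of the Features

Call $x_v$ *good* if, at each position at or below $v$, the joint probability of the two child labellings is at most $C$ times the product of their probabilities. Let $E_v$ be the set of good labellings. By Lemma 1(2), a whole labelling is good except with probability $nD/C=\eta^2/K^2$. These sets appear only in the analysis.

For $\varphi\in L^2(P_v)$, let $m_\varphi$ be the pruning of the measure $\mathbf 1_{E_v}\varphi P_v$. For a positive probability distribution $Q$, put $\|m\|_Q^2=\sum m^2/Q$, so that $\|m\|_1\le\|m\|_Q$.

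**Lemma 3.** Let $v$ have $j$ levels at or below it, and put $e_j=K\delta(15KC_1)^j\le\eta$. Then:

- (a) $u_v$ has dimension at most $R$, $|u_v|\le B$, and $\mathbf E_{Q_v}[u_vu_v^\top]\preceq I$;
- (b) $\mathbf E[u_v(Y_v)u_v(Y_v)^\top]\preceq K^2I$;
- (c) $\|m_\varphi-(m_\varphi(u_v)\cdot u_v)\,Q_v\|_{Q_v}\le e_j\|\varphi\|_2$ for all φ.

Moreover, the reweighting stops after at most $2b^2/\delta^4$ updates, with $Z\le2$ and $\operatorname{tr}M\le2/\delta^2$.

*Proof.* The case $j=0$ is trivial. Assume the statement for the children of $v$, with error $e=e_{j-1}$. Then $\mathbf E_{Q^0}[ww^\top]\preceq I$ and $|w|^2\le2|\Sigma|B^4$. Let $\|\varphi\|_2=1$.

*Product.* For the child $l$, consider the operators

$$\mathcal T_l:\varphi\mapsto m_\varphi,\qquad \mathcal T'_l:\varphi\mapsto(m_\varphi(u_l)\cdot u_l)\,Q_l,$$

and define $\mathcal T_r,\mathcal T'_r$ likewise. Properties (a) to (c) give $\|\mathcal T'\|\le K$ and $\|\mathcal T-\mathcal T'\|\le e\le K$. Hence

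$$\|\mathcal T_l\otimes\mathcal T_r-\mathcal T'_l\otimes\mathcal T'_r\|\le3Ke.$$

For a label $a$, let $\psi_a$ be the density of $(\mathbf 1_{E_v}\varphi P_v)(a,\cdot,\cdot)$ with respect to $P_l\otimes P_r$. It is supported on $E_l\times E_r$, and goodness gives $\sum_a\|\psi_a\|_2^2\le C$. The part of $m_\varphi$ with label $a$ is $(1-\kappa)(\mathcal T_l\otimes\mathcal T_r)\psi_a$, and $|m_\varphi(\bot)|\le\kappa$. Replacing $\mathcal T$ by $\mathcal T'$ therefore gives a vector $\theta_0$ with

$$|\theta_0|\le\sqrt2K^2C_1,\qquad \|m_\varphi-(\theta_0\cdot w)Q^0\|_{Q^0}\le3\sqrt2\,KC_1e.\tag{1}$$

*Reweighting.* Put $\lambda=\delta^2$ and $\Lambda=K^2/2$. For $K_0$ large enough,

$$\Lambda\ge\ln(1+2|\Sigma|B^4/\lambda),$$

because the right side is $O(\kappa^{-2}h\log(D|\Sigma|)\log K)$. Consider the potential

$$\Phi(M)=\Lambda^{-1}\,\mathbf E\ln g(Y_v)-Z-\lambda\operatorname{tr}M.$$

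Its derivative in the direction $aa^\top$ is $a^\top\Delta a/2$. Its second derivative is at least $-b^2/2$, since $|z|^2\le b$ and $Z$ is concave. At an update $a^\top\Delta a>\lambda$, so the step $\lambda/b^2$ increases Φ.

Initially $\Phi\ge-\sqrt2-\lambda$. At all times $\ln g\le(\Lambda+\lambda\operatorname{tr}M)/2$. Together these give

$$Z+\tfrac12\lambda\operatorname{tr}M\le\tfrac12+\sqrt2+\lambda\le2 .$$

As $Z\ge1$, this proves the last assertion of the lemma.

On stopping, $\Delta\preceq2\lambda I$. Since $G_M=ZG$,

$$V_M\preceq\Lambda(2G+4\lambda I)\preceq K^2\hat G.$$

Thus $\tilde z$, and with it $u_v$, satisfies (b). We also have $\mathbf E_{Q_v}[\tilde z\tilde z^\top]\preceq I$ and $|\tilde z|\le\sqrt{b/(2\lambda)}\le B$.

*PCA.* The number $a^\top V'a$ is the squared norm of $\mathbf E[a\cdot\tilde z(Y_v)\mid x_v]$. For nonzero $a$ in the range of $U$, it exceeds $\delta^2|a|^2$, while $\mathbf E(a\cdot\tilde z(Y_v))^2\le K^2|a|^2$. Theorem 1 bounds the dimension of this range by $R(\delta/K)$. This proves (a).

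Since $g\ge1$ and $Z\le2$, inequality (1) gives

$$m_\varphi/Q_v=\theta\cdot z+\zeta,\qquad |\theta|\le3K^2C_1,\qquad \|\zeta\|_{L^2(Q_v)}\le6KC_1e.$$

The operator $\mathcal P:\phi\mapsto\mathbf E_{Q_v}[\phi\tilde z]\cdot\tilde z$ satisfies $0\preceq\mathcal P\preceq I$. Also

$$(I-\mathcal P)(\theta\cdot z)=\big(\hat G^{-1/2}(\hat G-G)\theta\big)\cdot\tilde z,$$

which has norm at most $3\delta|\theta|/\sqrt2\le7K^2C_1\delta$.

For a unit vector $a$ orthogonal to $U$, we have $|a\cdot m_\varphi(\tilde z)|\le\sqrt{a^\top V'a}\le\sqrt3\,\delta$. Discarding these coordinates therefore adds at most $2\delta$. The total error is at most $6KC_1e+9K^2C_1\delta\le e_j$, which proves (c). □

**Lemma 4.** Let $u$ be the features of μ at accuracy η, and let $m$ be a signed measure with $|m|\le\mu$.

1. $\|Nm\|_1\le|m(\bar u)|+10\eta$.
2. If $|\theta-m(\bar u)|\le\eta$, then the mean $s$ of $\operatorname{sign}(\theta\cdot u)$ over prunings satisfies $m(s)\ge\|Nm\|_1-10\eta$.

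*Proof.* Let $\tilde m$ be the measure that $m$ induces on pruned labellings. The pruned labelling determines the pruned tree unless a node of the last recorded level survives. Under μ this has probability at most $4L^2(1-\kappa)^h\le\eta$. Hence $\|Nm\|_1\le\|\tilde m\|_1+2\eta$.

Removing the labellings that are not good changes $\tilde m$ by at most η in ℓ₁. By Lemma 3(b) and Cauchy–Schwarz, it changes $m(\bar u)$ by at most η. Parts (a) and (c) of Lemma 3 then give

$$\|\tilde m-(\theta\cdot u)Q\|_1\le4\eta .$$

The first claim follows by taking $\theta=m(\bar u)$, since $\|(\theta\cdot u)Q\|_1\le|\theta|$. For the second,

$$m(s)\ge\|(\theta\cdot u)Q\|_1-4\eta\ge\|\tilde m\|_1-8\eta.\qquad\square$$

Robustness has not been used so far. It now lets the selected tests imitate every bounded function of the *unpruned* tree.

**Lemma 5.** Suppose that $p$ is $(\kappa,\sigma)$-robust at scale $L$. With probability at least 0.99, for every φ with $\|\varphi\|_\infty\le1$ there is a vector $\mathbf b$ such that

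$$|\mathbf b|\le A,\qquad \|X(\varphi-\mathbf b\cdot\alpha)\|_1\le\xi_1:=3A\sqrt q\,\xi/\sigma .$$

The symmetric statement holds for β.

*Proof.* Call a round *incomplete* if some φ with $\|\varphi\|_\infty\le1$ has $\mathbf v(\varphi)^\top\Xi^{-1}\mathbf v(\varphi)>A^2$. In such a round, $a\cdot\mathbf v(\varphi)=m_a(\varphi)$ is Gaussian with variance greater than $A^2/2$. So $\|m_a\|_1\ge A/3$ with probability at least 1/2.

The vectors $\hat\Xi^{-1/2}\mathbf v(\cdot)$ span at most $d$ dimensions. With probability at least 3/4, the projection of γ on this span has norm at most $\sqrt{8d}$, and $|\gamma|\le\sqrt{8R}$. The last inequality gives $|a|\le4\sqrt R/\xi$.

When all these events hold, Lemma 4(2) and robustness give

$$a\cdot\mathbf v(\alpha_i)\ge\sigma\|m_a\|_1-10\eta'B|a|\ge5\sqrt d-1\ge4\sqrt d .$$

The left side is at most $4\sqrt d\,\big(\mathbf v(\alpha_i)^\top\Xi^{-1}\mathbf v(\alpha_i)\big)^{1/2}$. Hence an incomplete round at least doubles $\det\Xi$ with conditional probability at least 1/4.

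Over all $q$ rounds, the determinant grows by a factor of at most $(1+qB^2/\xi^2)^d$. This is less than $2^{q/8}$ for large $K_1$. By a Chernoff bound, with probability at least 0.99 some round is not incomplete. Since Ξ only increases, the final matrix then satisfies $\mathbf v(\varphi)^\top\Xi^{-1}\mathbf v(\varphi)\le A^2$ for all such φ.

This inequality means that $\mathbf v(\varphi)=\sum_j\mathbf b_j\mathbf v(\alpha_j)+\xi\mathbf e$ with $|\mathbf b|^2+|\mathbf e|^2\le A^2$. The function $\phi=\varphi-\mathbf b\cdot\alpha$ satisfies $|\mathbf v(\phi)|\le A\xi$ and $\|\phi\|_\infty\le1+A\sqrt q$. Lemma 4(1) for contexts and robustness give

$$\sigma\|X\phi\|_1\le A\xi+(1+A\sqrt q)\,\xi\le3A\sqrt q\,\xi.\qquad\square$$

### 4.3 Bounds for the Estimation Error

Assume that both conclusions of Lemma 5 hold. The choice of ξ gives $\sqrt q\,\xi_1\le\vartheta_0$. The next lemma controls one operation of the algorithm.

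**Lemma 6.** Let $(\psi_o)$ and $(\varphi_i)$ be finite families of functions on contexts and on trees. Suppose that $\sum_o|\psi_o|\le\rho$ and $\sum_i|\varphi_i|\le\rho$ pointwise, where $\rho\ge1$. Let $\hat x_o$ and $\hat y_i$ estimate the vectors $\psi_oX\alpha$ and $\beta X\varphi_i$, each family with total error at most $\vartheta_j$. Then

$$\sum_{o,i}\big|\hat x_o^\top W_j\hat y_i-\psi_oX\varphi_i\big|\le20(q+d)A^2\rho^2\vartheta_j .$$

*Proof.* Write $\vartheta=\vartheta_j$ and $W=W_j$. First take single functions ψ and φ bounded by 1, with estimates $\hat x,\hat y$ of error at most ϑ. Let $\mathbf a,\mathbf b$ be the vectors given by Lemma 5. Then

$$\hat x=\hat H^\top\mathbf a+e,\qquad \hat y=\hat H\mathbf b+e',\qquad |e|,|e'|\le\vartheta+\sqrt q\,\xi_1+A\vartheta\le3A\vartheta .$$

The matrices $\hat HW$ and $W\hat H$ are orthogonal projections. Also $\|W\|\le1/\vartheta$ and $\|\hat HW\hat H-\hat H\|\le\vartheta$. Expanding the product gives

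$$|\hat x^\top W\hat y-\mathbf a^\top\hat H\mathbf b|\le(1+3+3+9)A^2\vartheta .$$

Moreover,

$$|\mathbf a^\top\hat H\mathbf b-\psi X\varphi|\le A^2\vartheta+\xi_1+A\sqrt q\,\xi_1\le3A^2\vartheta .$$

Now apply these bounds to $\psi=\sum_os_o\psi_o/\rho$ and $\varphi=\sum_is'_i\varphi_i/\rho$, with coefficients in $[-1,1]$. The error matrix $E$ satisfies $|s^\top Es'|\le20A^2\rho^2\vartheta$. Its rank is at most $q+d$, so Lemma 1(3) concludes. □

**Theorem 2.** Let $p$ be a rational tree distribution of rank at most $d$. Suppose that $p(|t|>L)\le\varepsilon\le1/2$ and that $p$ is $(\kappa,\sigma)$-robust at scale $L$. Put $\ell=\log_2(dL|F|/(\sigma\varepsilon))$. With probability at least 0.9, Algorithm 1 returns a series $r$ with

$$\sum_t|r(t)-p(t)|\le2\varepsilon .$$

It uses $\exp\big((\ell/\kappa)^{O(1)}\big)$ independent samples and operations. Each value $r(t)$ can then be computed in time polynomial in $d$, $L$ and $\ell/\kappa$.

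*Proof.* We show by induction that the estimated signatures of size at most $L$ and stage at most $j$ have total entrywise error at most $\vartheta_j$. This holds for $j=0$.

Each operation is an instance of Lemma 6, with the following families. The letters $i,i'$ denote coordinates. The pieces $c,t$ range over those of size at most $L$ and stage at most $j$. Each function vanishes off the displayed arguments.

| Factor | Functions | Pointwise sum at most |
|---|---|---|
| left factor $\langle c\rangle$ | $c_0[c]\mapsto\beta_i(c_0)$ | $q(L+1)$ |
| left factor Γ | $c_0[f(t_1,\square)]\mapsto\beta_i(c_0)\alpha_{i'}(t_1)$, or its mirror image | $q^2$ |
| right factor $\langle t\rangle$ | the indicator of $t$ | $1$ |
| right factor $\langle c\rangle$ | $c[t_1]\mapsto\alpha_i(t_1)$ | $q(2L+1)$ |

For the last row, note that in a tree of size greater than $2L$, the nodes whose context has size at most $L$ lie on one path.

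We may thus take $\rho=3q^2L$. The errors of the four operations, added to the earlier errors, total at most $J\vartheta_j=\vartheta_{j+1}$. This completes the induction.

One more application of Lemma 6, with ψ the indicator of $\square$, gives

$$\sum_{|t|\le L}\big|\hat\tau^\top W_{j^*}\widehat{\langle t\rangle}-X(\square,t)\big|\le\frac{\varepsilon}{6L}.$$

Since $p(t)=\Omega e^{|t|/L}X(\square,t)$, the error of $r$ on trees of size at most $L$ is at most $e\varepsilon/3<\varepsilon$. Larger trees contribute at most ε.

It remains to count the cost. At accuracy η, both $h$ and $\log B$ are polynomial in $1/\kappa$ and $\log(dL|F|/\eta)$. Take $\ln(1/\xi)=K_2(\ell/\kappa)^2$. Then $\log J=O(\ell+\log(K_2/\kappa))$, so the requirement $3Aq\xi/\sigma\le\vartheta_0$ holds for a large constant $K_2$. The finer accuracy satisfies $\log(1/\eta')=(\ell/\kappa)^{O(1)}$, and $q=d\,(\ell/\kappa)^{O(1)}$.

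The number of estimated expectations, the ranges of the functions involved and the inverse accuracies are all at most $\exp((\ell/\kappa)^{O(1)})$. Hoeffding's inequality and a union bound make all estimates correct with probability 0.99 within the stated budget.

Samples from $Q_v$ are obtained from $Q^0$ by rejection. Lemma 3 gives $1\le g\le B^{O(1)}$, so one sample costs $B^{O(h)}$ operations in expectation. When sampling $X$, we draw the acceptance threshold first and abandon a tree once it is too large to be kept. Stopping the computation at a constant multiple of its expected cost adds a failure probability of at most 0.01. □

No moment assumption is made. If $p$ is strongly consistent, meaning that $\mathbf E|t|<\infty$, the tail condition holds with $L=\lceil\mathbf E|t|/\varepsilon\rceil$.

## 5 Illustration

We first compare robustness with the usual assumption.

**Proposition 1.** Let $p$ have rank $d$. Let $a(t)$ and $b(c)$ be features in the Euclidean unit ball, each computed by exploring at most $n_0$ nodes of $t$ or $c^\circ$ downwards from the root. Suppose that $\sum X(c,t)\,b(c)a(t)^\top$ has $d$-th singular value $\lambda>0$. Then $p$ is $(\kappa,\lambda(1-\kappa)^{n_0})$-robust at scale $L$.

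*Proof.* Every combination of rows is $m=(x\cdot b)X$, with $x$ in the span of the first $d$ left singular vectors. Then $\|m\|_1\le|x|\le|m(a)|/\lambda$.

Run the exploration on the pruned tree. Return 0 if it meets ⊥, and otherwise return $a(t)$ divided by the probability of not meeting ⊥. This estimate of $a(t)$ is unbiased and has norm at most $(1-\kappa)^{-n_0}$. Hence $|m(a)|\le(1-\kappa)^{-n_0}\|Nm\|_1$. The argument for columns is symmetric. □

This covers indicators of small trees and contexts, as in [1], and local features of the kind used in [4]. Algorithm 1 is not told which features work. The next example shows that it goes beyond all such features.

**Example 1.** Take the complete binary tree of height $2j$, with $j\ge2$ and $n=4^j$ leaves. The root holds the bit 0. A node of positive even height gives its children two uniform bits whose sum modulo 2 is its own bit. A node of odd height copies its bit to both children. Only the leaves show their bits. The states are the pairs (height, bit) that occur, and the rank is $d=4j+1$.

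**Proposition 2.** This distribution is $(1/32,1/2)$-robust at scale $2n$. However, suppose that the tree features are linear combinations of functions that read the shape and fewer than $\sqrt n/2$ leaves. Then their observation matrix has rank less than $d$, whatever the context features.

*Proof.* A subtree determines its state. So does a context: the bit at the hole is obtained from its sibling and, if needed, from the sibling of its parent. Thus the row space and the column space each have a basis of measures with disjoint supports, one for each state. It suffices to show that pruning leaves the state determined with probability at least 1/2.

Let $\pi_i$ be the probability that recursive decoding fails at height $2i$. Then $\pi_0=\kappa$ and $\pi_{i+1}\le3\kappa+2\pi_i^2$. For $\kappa=1/32$ this gives $\pi_i\le4\kappa$, and the same bound holds at odd heights. Successful decoding also reveals the height. A context needs at most three nodes near the hole and two decoded subtrees, so it fails with probability at most $11\kappa<1/2$.

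By induction, the law of fewer than $2^i$ leaves below a node of height $2i$ or $2i+1$ does not depend on its bit. This is clear at a copying node. At a sharing node, one child contains fewer than $2^{i-1}$ of the leaves, and the bit of the other child is uniform. The two states of height $2j-1$ therefore have equal feature means, which lowers the rank. □

In this example the full matrix $(p(c[t]))$ has $d$-th singular value $2^{-\Omega(n)}$, since each state of height $2j-1$ is spread uniformly over $2^{\Omega(n)}$ trees. Theorem 2 learns the distribution in time quasi-polynomial in $n$.

Algorithm 1 uses the sample only to estimate means of bounded functions, so it is a statistical query algorithm. The parity argument of [20] shows that the form of its cost is necessary in that model.

**Proposition 3.** Let $F$ have $2^b$ constants, and let $k=\lfloor\ln(1/\sigma)/(4\kappa)\rfloor\ge2$. Consider the $(\kappa,\sigma)$-robust distributions of rank at most $3k$ on trees of size less than $2k$. An algorithm that learns them to ℓ₁ error below 1/2, with probability 0.9, from $M$ statistical queries of tolerance ω, has $M/\omega^2=\Omega(2^{bk})$.

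*Proof.* Label the $k$ leaves of a left comb by a vector $x\in\mathbb F_2^{bk}$. For $a\ne0$, let $p_a$ be uniform on the labellings with $a\cdot x=0$. Its rank is at most $3k$. Every tree or context that occurs is left intact by pruning with probability at least $(1-\kappa)^{2k}\ge\sigma$, so $p_a$ is robust.

These distributions are at pairwise ℓ₁ distance 1. By Parseval's identity, the mean of a query under uniform labels is a valid answer for all but $\omega^{-2}$ values of $a$. Answering in this way, $M$ queries exclude at most $M/\omega^2$ targets. The output is correct for at most one of the others. □

For constant κ and $\sigma=1/|F|$, this bound is $\exp(\Omega(\log^2|F|))$. For constant σ, it is exponential in $1/\kappa$.

## 6 Conclusion and Discussion

Rational tree distributions whose residuals withstand a light pruning can be learned in ℓ₁ from ordinary samples in quasi-polynomial time. No features, context length or singular value bound are required. Pruning leaves only a small space of observable functions, which iterated PCA finds. Thresholds that grow along a balanced decomposition then recover the unpruned distribution without a spectral gap.

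The result has three limits. The robustness parameters are inputs, and the algorithm does not verify them. The output is a series that can be evaluated efficiently, but it may take negative values and is not an automaton with $d$ states. The exponent of our upper bound is far from that of Proposition 3.

We also do not know whether a quasi-polynomial algorithm exists for every probabilistic tree automaton that forgets its state with a fixed positive probability at each node.
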